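\documentclass[12pt]{amsart}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}
\begin{document}
\def\O{\Omega}
\def\eps{\varepsilon}
\def\LT{{L_2(\O)}}
\def\cT{\mathcal{T}}
\def\cZ{\mathcal{Z}}
\def\cU{\mathcal{U}}
\def\cW{\mathcal{W}}
\def\cS{\mathcal{S}}
\def\cE{\mathcal{E}}
\def\hP{\hat P}
\def\hQ{\hat Q}
\def\hR{\hat R}
\def\sfp{\mathsf{p}}
\def\sfq{\mathsf{q}}
\def\ip#1{\langle #1\rangle}

\title[Limits of the $W$-cycle theory for KKT systems]
{Multigrid methods for Karush-Kuhn-Tucker systems: limits of the $W$-cycle theory}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We study the symmetric $W$-cycle algorithm of Brenner, Liu and Sung for Poisson control on uniformly refined meshes of a convex polytope. If the suitably scaled preconditioner inside the smoother has condition number $\kappa$, then $m\geq C\kappa$ smoothing steps give a contraction number $O(\kappa/m)$, uniformly in the mesh size and the regularization parameter. This threshold is sharp, and well below it any pattern of convergence and divergence can occur. For every set $F$ of integers between a constant $m_0$ and $c\kappa$ we construct a preconditioner of condition number $O(\kappa)$ such that, for $m\geq m_0$, the $W$-cycle diverges on all sufficiently fine levels if $m\in F$ and has contraction number at most $1/2$ otherwise. The two-grid contraction number is at most $1/4$ in both cases. If the coarsest mesh is fine enough relative to the regularization parameter, then every finite set of positive integers is the exact set of $m$ for which uniform convergence fails with some spectrally equivalent preconditioner.
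\end{abstract}
\maketitle

\section{Introduction}\label{sec:Intro}
Let $\O\subset\mathbb{R}^d$ ($d=2,3$) be a bounded convex polytope, $y_d\in\LT$ and $\beta>0$. The Poisson control problem asks for the minimizer of
\[
 \tfrac12\|y-y_d\|_\LT^2+\tfrac\beta2\|u\|_\LT^2
\]
among the pairs $(y,u)\in H^1_0(\O)\times\LT$ with $-\Delta y=u$. Put $\eps=\beta^{1/2}$. When the control is eliminated and the state and the adjoint state are rescaled, the Karush-Kuhn-Tucker system becomes a saddle point problem for the form
\begin{equation}\label{eq:B}
 \mathcal{B}((p,y),(q,z))=\int_\O\big(\eps\nabla p\cdot\nabla q-yq-pz-\eps\nabla y\cdot\nabla z\big)\,dx.
\end{equation}

Brenner, Liu and Sung \cite{BLS} introduced a multigrid method for the $P_1$ discretization of this problem. Its smoothers contain an inner preconditioner $L_k$, which may be any symmetric operator spectrally equivalent to the discretization $A_k$ of $-\eps\Delta+1$. They proved that the $W$-cycle with $m$ pre-smoothing and $m$ post-smoothing steps has contraction number $O(1/m)$, uniformly in the level $k$ and in $\beta$, once $m$ exceeds a threshold \cite[Theorem~5.5]{BLS}. Smoothers of this type come from \cite{BLiS,BOS}. The extensions to general state equations \cite{BLS2} and to discontinuous Galerkin methods \cite{Liu} also require $m$ to be sufficiently large, as do the analyses of other smoothers in \cite{SSZ,TZ}.

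In all the experiments of \cite{BLS} one smoothing step is enough. For symmetric positive definite (SPD) problems this is a theorem \cite{BH}, and there a two-grid contraction number uniformly below $1/2$ implies uniform convergence of the $W$-cycle \cite{Notay}. One may therefore hope to remove the threshold, or at least to deduce convergence for $m+1$ steps from convergence for $m$ steps. Our goal is to determine what can be proved under the hypotheses of \cite{BLS}. We work on uniformly refined meshes with the damping rule of \cite{BLS}, and obtain the following results.

\smallskip
(1) If $A_k\leq L_k\leq\kappa A_k$, then the contraction number is at most $C\kappa/m$ for $m\geq C\kappa$ (Theorem~\ref{thm:Upper}). This order is attained when $m/\kappa$ is large (Example~\ref{ex:Rate}).

\smallskip
(2) There are constants $m_0$ and $c>0$ with the following property. For every $\beta$ and \emph{every} set $F$ of integers in $[m_0,c\kappa]$, there is an admissible preconditioner with $cA_k\leq L_k\leq\kappa A_k$ such that, for $m\geq m_0$, the error propagation operator $E_k$ of the $W$-cycle satisfies
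\[
 \sup_k\|E_k\|\leq\tfrac12\quad\text{if }m\notin F,\qquad
 \rho(E_k)\geq 2^{2^{k-k_1}}\ \ (k\geq k_1)\quad\text{if }m\in F.
\]
Here $\|\cdot\|$ is the energy norm, $\rho$ is the spectral radius, and the level $k_1$ depends on $\beta$, $\kappa$ and $F$. The two-grid contraction number is at most $1/4$ for all $m\geq m_0$ (Theorem~\ref{thm:Main}).

\smallskip
(3) If the coarsest mesh size is below a constant multiple of $\beta^{1/4}$, then the sets of $m$ for which the $W$-cycle can converge uniformly are exactly the sets of positive integers with finite complement (Corollary~\ref{cor:Cofinite}). For example, the algorithm can converge for all $m$ except $m=2$.

\smallskip
Thus the worst-case threshold is of exact order $\kappa$, and the words ``sufficiently large'' in the theorem of \cite{BLS} cannot be removed.

The reason is that the post-smoother is a contraction in a discrete $L_2$ norm but need not be one in the energy norm. For instance it can replace a one-dimensional hat function by a hat function of the same height and half the width, which doubles the energy. Since the $W$-cycle squares the coarse grid error operator, we can make an eigenvalue of $E_k$ follow, up to small errors, a quadratic map with a repelling fixed point below $1/2$. We then arrange that the orbit passes this fixed point for only one value of $m$.

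The closest counterexample known to us is due to Wong \cite{Wong}. There the $V$-cycle for non-Galerkin cell-centered hierarchies diverges for a prescribed number of smoothing steps, while the $W$-cycle converges. The amplification comes from the coarse grid correction, whereas ours comes from the smoother and the hierarchy is conforming and Galerkin. The idea of prescribing the behavior of an iterative method follows \cite{GPS}, and a failure of monotonicity in the restart length of GMRES was found in \cite{Embree}.

The algorithm is described in Section~\ref{sec:Algorithm} and the upper bounds are derived in Section~\ref{sec:Convergence}. We build a one-dimensional model in Section~\ref{sec:Model} and transfer it to the finite element spaces in Section~\ref{sec:Construction}. The main theorem is proved in Section~\ref{sec:Divergence}, and Section~\ref{sec:Conclusions} discusses its scope.

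Unless stated otherwise, constants depend only on $\O$, on the shape regularity and quasi-uniformity of the meshes, and on the damping constant $C_\dag$ introduced below. In particular they do not depend on $k$, $\beta$, $m$, $\kappa$ or $F$. We write $x\lesssim y$ if $x\leq Cy$ for such a constant, and $x\approx y$ if $x\lesssim y\lesssim x$.

\section{The Multigrid Algorithm}\label{sec:Algorithm}
\subsection{The Discrete Problem}
Let $\cT_0,\cT_1,\ldots$ be conforming simplicial triangulations of $\O$ generated by Freudenthal's uniform subdivision \cite{Bey}. For $d=2$ this means joining the midpoints of the edges. Let $h_0$ be the mesh size of $\cT_0$, and put
\[
 h_k=2^{-k}h_0,\qquad \Lambda_k=1+\eps h_k^{-2}.
\]
We identify $(p,y)$ with $p+iy$ and denote by $V_k\subset H^1_0(\O)$ the space of complex-valued $P_1$ functions on $\cT_k$. The form \eqref{eq:B} is then the real part of the symmetric bilinear form
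\[
 b(u,v)=\int_\O(\eps\nabla u\cdot\nabla v+iuv)\,dx.
\]
The energy inner product is $\ip{u,v}=\int_\O(\eps\nabla u\cdot\nabla\bar v+u\bar v)\,dx$. We use $\|\cdot\|$ for its norm and for the induced operator norm, and $X^\dag$ for the adjoint of $X$. We also write $(u\otimes w)v=\ip{v,w}u$ and $[u]=u\otimes u$. Clearly
\begin{equation}\label{eq:InfSup}
 |b(u,v)|\leq\|u\|\|v\|\qquad\text{and}\qquad |b(u,\bar u)|\geq2^{-1/2}\|u\|^2.
\end{equation}

The mesh-dependent inner product is $(u,v)_k=h_k^d\sum_xu(x)\overline{v(x)}$, where $x$ runs over the vertices of $\cT_k$. (The weight is printed as $h_k^2$ in \cite{BLS}; the power $d$ is needed for the following equivalence.) Its norm satisfies
\begin{equation}\label{eq:Inverse}
 |v|_k\approx\|v\|_\LT\leq\|v\|\lesssim\Lambda_k^{1/2}|v|_k\qquad\forall\,v\in V_k.
\end{equation}
We define operators on $V_k$ by
\[
 (A_ku,v)_k=\ip{u,v},\qquad (M_ku,v)_k=\int_\O u\bar v\,dx,\qquad K_k=A_k+(i-1)M_k.
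\]
Then $(K_ku,v)_k=b(u,\bar v)$, and hence
\begin{equation}\label{eq:Dual}
 |K_ku|_k=\sup_{v\in V_k\setminus\{0\}}|b(u,v)|/|v|_k.
\end{equation}
The adjoint of $K_k$ for $(\cdot,\cdot)_k$ is $K_k^*=A_k-(i+1)M_k$. The operator $\mathfrak{B}_k$ of \cite{BLS} is the map $u\mapsto\overline{K_ku}$.

\subsection{Admissible Preconditioners}
We fix a constant $C_\dag$ such that $\lambda_{\max}(A_k)\leq C_\dag\Lambda_k$ for all $k$ and $\beta$. Let $L_k$ ($k\geq1$) be real operators on $V_k$, possibly depending on $\beta$, that are SPD for $(\cdot,\cdot)_k$. Put $N_k=K_k^*L_k^{-1}K_k$. For $\kappa\geq1$ we call the family $(L_k)$ \emph{$\kappa$-admissible} if
\begin{equation}\label{eq:Admissible}
 L_k\leq\kappa A_k\qquad\text{and}\qquad\lambda_{\max}(N_k)\leq C_\dag\Lambda_k\qquad\forall\,k\geq1.
\end{equation}
The hypotheses of \cite{BLS} consist of \eqref{eq:Admissible} for some $\kappa$ together with $L_k\geq cA_k$ for some $c>0$. If $A_k\leq L_k\leq\kappa A_k$, then $N_k\leq A_k$ by \eqref{eq:InfSup}, and the family is $\kappa$-admissible.

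\subsection{Error Propagation Operators}
The damping factor of \cite{BLS} is
\[
 \lambda_k=\frac{2}{\lambda_{\min}(N_k)+\lambda_{\max}(N_k)}\quad\text{if }\Lambda_k<2,
 \qquad \lambda_k=\frac1{C_\dag\Lambda_k}\quad\text{if }\Lambda_k\geq2.
\]
One post-smoothing step and one pre-smoothing step act on the error by
\[
 R_k=I-\lambda_kK_k^*L_k^{-1}K_k\qquad\text{and}\qquad S_k=I-\lambda_kL_k^{-1}K_k^*K_k,
\]
respectively. The operator $R_k$ is Hermitian for $(\cdot,\cdot)_k$, and $K_kS_kK_k^{-1}$ is its complex conjugate. Therefore
\begin{equation}\label{eq:Transpose}
 b(S_ku,v)=b(u,R_kv)\qquad\forall\,u,v\in V_k.
\end{equation}
Let $P_k:V_k\to V_{k-1}$ be defined by $b(P_ku,v)=b(u,v)$ for all $v\in V_{k-1}$, and let $Q_k=I-P_k$. The symmetric $W$-cycle with $m\geq1$ smoothing steps has the error propagation operators (cf.\ \cite[(5.1)]{BLS})
\begin{equation}\label{eq:Recursion}
 E_0=0,\qquad E_k=R_k^m(Q_k+E_{k-1}^2P_k)S_k^m,
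\end{equation}
and the two-grid operator is $R_k^mQ_kS_k^m$.

\section{Convergence Estimates}\label{sec:Convergence}
\subsection{Smoothing and Approximation Properties}
\begin{lemma}\label{lem:Smoothing}
For a $\kappa$-admissible family and $u\in V_k$, we have
\begin{alignat*}{2}
 |R_ku|_k&\leq|u|_k,&\qquad \|R_k^mu\|&\lesssim(\kappa\Lambda_k/m)^{1/2}|u|_k,\\
 |K_kS_ku|_k&\leq|K_ku|_k,&\qquad |K_kS_k^mu|_k&\lesssim(\kappa\Lambda_k/m)^{1/2}\|u\|.
\end{alignat*}
\end{lemma}
\begin{proof}
The first estimate holds because the spectrum of $R_k$ lies in $(-1,1)$. By \eqref{eq:InfSup} and \eqref{eq:Admissible},
\[
 (N_ku,u)_k\geq\frac{|(K_ku,u)_k|^2}{(L_ku,u)_k}\geq\frac{\|u\|^2}{2\kappa}.
\]
If $\Lambda_k\geq2$, the spectrum of $\lambda_kN_k$ lies in $[0,1]$, where $x(1-x)^{2m}\leq1/(2m)$. Hence $\|R_k^mu\|^2\leq\kappa(m\lambda_k)^{-1}|u|_k^2$. If $\Lambda_k<2$, then $\|\cdot\|\approx|\cdot|_k$ and the condition number of $N_k$ is $O(\kappa)$. Hence
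\[
 \|R_k^mu\|\lesssim e^{-cm/\kappa}|u|_k\lesssim(\kappa/m)^{1/2}|u|_k.
\]
The estimates for $S_k$ follow from \eqref{eq:InfSup}, \eqref{eq:Dual} and \eqref{eq:Transpose}.
\end{proof}

\begin{lemma}\label{lem:Approximation}
For $u\in V_k$ we have $|Q_ku|_k\lesssim\Lambda_k^{-1/2}\|u\|$ and $|Q_ku|_k\lesssim\Lambda_k^{-1}|K_ku|_k$.
\end{lemma}
\begin{proof}
On convex domains, \cite[Lemma~4.4]{BLS} with $L_k=A_k$ states that $|Q_ku|_k\lesssim\Lambda_k^{1/2}\eps^{-1}h_k^2\|u\|$. This is the first estimate if $\Lambda_k\geq2$. If $\Lambda_k<2$ we use instead $\|P_k\|\leq\sqrt2$, which follows from \eqref{eq:InfSup}. Since $b(Q_ku,v)=b(u,Q_kv)$, the first estimate, \eqref{eq:InfSup} and \eqref{eq:Dual} give $\|Q_ku\|\lesssim\Lambda_k^{-1/2}|K_ku|_k$. The second estimate now follows from $Q_k^2=Q_k$.
\end{proof}

\subsection{A Linear Threshold}
For $A_k\leq L_k\leq\kappa A_k$, the usual perturbation argument in the energy norm leads to $\|E_k\|\lesssim\kappa/m+\kappa\|E_{k-1}\|^2$, which requires $m\gtrsim\kappa^2$. We avoid this loss by running the argument with the discrete $L_2$ and $H^2$ norms of classical multigrid theory (cf.\ \cite{Hackbusch,SSZ}), in which the smoothers are contractions.

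\begin{theorem}\label{thm:Upper}
There is a constant $C_\sharp\geq1$ such that, for every $\kappa$-admissible family and all $k\geq1$ and $\beta>0$,
\[
 \|R_k^mQ_kS_k^m\|\leq C_\sharp\kappa/m\quad\text{if }m\geq1,\qquad
 \|E_k\|\leq C_\sharp\kappa/m\quad\text{if }m\geq C_\sharp\kappa.
\]
\end{theorem}
\begin{proof}
The first bound is immediate from Lemmas~\ref{lem:Smoothing} and \ref{lem:Approximation}. Let $W_k=Q_k+E_{k-1}^2P_k$, and let $w_k$ be the least number such that $|W_ku|_k\leq w_k\Lambda_k^{-1}|K_ku|_k$ on $V_k$. We apply Lemma~\ref{lem:Smoothing} to $E_k=R_k^mW_kS_k^m$ and to $E_k^2=R_k^mW_k(S_k^mR_k^m)W_kS_k^m$, and find
\begin{equation}\label{eq:wk}
 \|E_k\|\lesssim\frac\kappa m\,w_k,\qquad |E_k^2u|_k\lesssim\frac\kappa m\,w_k^2\Lambda_k^{-1}|K_ku|_k.
\end{equation}
Moreover $\Lambda_k\leq4\Lambda_{k-1}$, and $|K_{k-1}P_ku|_{k-1}\lesssim|K_ku|_k$ by \eqref{eq:Inverse} and \eqref{eq:Dual}. Together with Lemma~\ref{lem:Approximation} this yields
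\[
 w_1\leq C_1,\qquad w_k\leq C_1+C_2(\kappa/m)w_{k-1}^2\quad(k\geq2).
\]
If $m\geq4C_1C_2\kappa$, then $w_k\leq2C_1$ by induction, and \eqref{eq:wk} completes the proof.
\end{proof}

\subsection{Comparison with an SPD Problem}
Let $\hP_k:V_k\to V_{k-1}$ be the orthogonal projection for $\ip{\cdot,\cdot}$, and put $\hQ_k=I-\hP_k$ and $\hR_k=I-\lambda_kA_k$. The operators
\[
 A_k,\qquad G_k=L_k^{-1}A_k\qquad\text{and}\qquad Y_k=A_k^{-1}M_k
\]
are self-adjoint for $\ip{\cdot,\cdot}$. We have $\|Y_k\|\leq1$, and $0\leq\hR_k\leq I$ if $\Lambda_k\geq2$.

\begin{lemma}\label{lem:Comparison}
If $\Lambda_k\geq2$, then $\|P_k-\hP_k\|\lesssim\Lambda_k^{-1/2}$, $|\hQ_ku|_k\lesssim\Lambda_k^{-1/2}\|u\|$, and
\begin{multline*}
 \|R_k-(I-\lambda_kA_kG_k)\|+\|S_k-(I-\lambda_kA_kG_k)^\dag\|\\
 \lesssim\Lambda_k^{-1/2}(1+\|G_k\|)+\|(G_k-I)Y_k\|.
\end{multline*}
\end{lemma}
\begin{proof}
We omit the index $k$. For $w=Pu-\hP u$ we have $b(Qu,\bar w)=0$, and so
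\[
 \|w\|^2=-\ip{Qu,w}=(i-1)\int_\O(Qu)\bar w\,dx.
\]
The first two estimates thus follow from Lemma~\ref{lem:Approximation}. Next, \eqref{eq:Inverse} gives $\|\lambda M\|\lesssim\Lambda^{-1/2}$. Hence $\lambda K$ and $\lambda K^*$ differ from $\lambda A$ by $O(\Lambda^{-1/2})$. The last estimate follows from
\[
 I-R=(\lambda K^*)G\big(I+(i-1)Y\big),\qquad I-S=G\big(I-(i+1)Y\big)(\lambda K),
\]
because $\lambda AGY=\lambda M+\lambda A(G-I)Y$ and $Y(\lambda A)=(\lambda M)^\dag$.
\end{proof}

Let $\Theta$ be an orthogonal projection on $V_{k-1}$, and suppose that $B=\Theta B\Theta$ and $\|B\|\leq\delta$. Then
\[
 |\ip{(\hQ_k+B^2\hP_k)u,v}|\leq\|\hQ_ku\|\|\hQ_kv\|+\delta^2\|\Theta\hP_ku\|\|\Theta\hP_kv\|.
\]
By the Cauchy-Schwarz inequality, every operator $X$ on $V_k$ therefore satisfies
\begin{equation}\label{eq:Majorant}
 \|X(\hQ_k+B^2\hP_k)X^\dag\|\leq\|X(\hQ_k+\delta^2\Theta\hP_k)X^\dag\|.
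\end{equation}
The proof of the next lemma is the argument of Braess and Hackbusch \cite{BH}.

\begin{lemma}\label{lem:BH}
There is a constant $C_3$ such that, if $\Lambda_k\geq2$ and $B$ is an operator on $V_{k-1}$ with $\|B\|\leq\delta\leq1$, then
\[
 \|\hR_k^m(\hQ_k+B^2\hP_k)\hR_k^m\|\leq\Phi_m(\delta):=\max\{\delta^2,\,C_3(1-\delta^2)/m\}.
\]
\end{lemma}
\begin{proof}
Let $\|u\|=1$ and $w=\hR_k^mu$. By Lemma~\ref{lem:Comparison},
\[
 \|\hQ_kw\|^2=(A_kw,\hQ_kw)_k\lesssim\Lambda_k^{-1/2}|A_kw|_k\|\hQ_kw\|,
\]
so that $\|\hQ_kw\|^2\lesssim\ip{\lambda_kA_kw,w}$. Since $2mx(1-x)^{2m}\leq1-(1-x)^{2m}$ on $[0,1]$, we obtain $\|\hQ_kw\|^2\leq(C_3/m)(1-\|w\|^2)$. Consequently
\[
 \|\hQ_kw\|^2+\delta^2\|\hP_kw\|^2=(1-\delta^2)\|\hQ_kw\|^2+\delta^2\|w\|^2\leq\Phi_m(\delta),
\]
and we apply \eqref{eq:Majorant} with $\Theta=I$.
\end{proof}

We now fix an integer $m_0\geq5\max(C_\sharp,C_3)$ and a number $\delta_*\in[1/2,1)$ with $\Phi_1(\delta_*)<\delta_*$, and we set
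\begin{equation}\label{eq:deltam}
 \delta_m=1/2\quad\text{if }m\geq m_0,\qquad\delta_m=\delta_*\quad\text{if }m<m_0.
\end{equation}
Then $\Phi_m(\delta_m)<\delta_m$ for all $m\geq1$.

\begin{lemma}\label{lem:Exact}
There is a constant $\Lambda_*\geq2$ such that the choice $L_k=A_k$ gives $\|E_k\|\leq\delta_m$ for all $k$, provided that
\begin{equation}\label{eq:Range}
 m\geq m_0\qquad\text{or}\qquad\Lambda_0\geq\Lambda_*.
\end{equation}
\end{lemma}
\begin{proof}
For $m\geq m_0$ we use Theorem~\ref{thm:Upper} with $\kappa=1$. If $m<m_0$, $\Lambda_0\geq2$ and $\|E_{k-1}\|\leq\delta_*$, then Lemmas~\ref{lem:Comparison} and \ref{lem:BH} give $\|E_k\|\leq\Phi_1(\delta_*)+C\Lambda_0^{-1/2}$. This is at most $\delta_*$ if $\Lambda_0$ is large enough.
\end{proof}

\section{A One-Dimensional Model}\label{sec:Model}
\subsection{Periodic Profiles}
Let $\nu\geq4$ be an even integer. Let $\cZ$ be the space of real, continuous, odd, $2\nu$-periodic functions on $\mathbb{R}$ that are linear between consecutive integers, and let $\cU$ be the subspace of $\nu$-periodic functions.

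The energy inner product $\ip{\psi,\phi}$ on $\cZ$ is the mean value of $\psi'\phi'$. Norms, adjoints and the notation $[\psi]$ refer to it. The nodal inner product $(\psi,\phi)_\circ$ is the mean value of $\psi\phi$ over the integers. The two are related by
\[
 \ip{\psi,\phi}=(D\psi,\phi)_\circ,\qquad (D\psi)(j)=2\psi(j)-\psi(j-1)-\psi(j+1),
\]
and $D$ has the eigenvalues $4\sin^2(j\pi/(2\nu))$ for $0<j<\nu$.

The dilation $(J\psi)(x)=2\psi(x/2)$ maps $\cU$ isometrically onto the functions in $\cZ$ that are linear between consecutive even integers. The orthogonal complement $\cW$ of $J\cU$ consists of the functions that vanish at the even integers. The orthogonal projection onto $\cW$ is $\sfq=I-JJ^\dag$.

From now on $\nu=256$, except in Example~\ref{ex:Rate}. For $0\leq l\leq7$ we define $s_l\in\cZ$ by
\[
 s_l\big((2j+1)2^l\big)=(-1)^j2^{l/2}\quad(j\in\mathbb{Z}),\qquad s_l=0\ \text{at all other integers}.
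\]
The function $s_l$ has antiperiod $2^{l+1}$, i.e., $s_l(x+2^{l+1})=-s_l(x)$. Two functions whose antiperiods are different powers of $2$ are orthogonal in both inner products, since the shift by the larger antiperiod fixes one of them and changes the sign of the other. The integers where $s_l\neq0$ are not adjacent, so $\|s_l\|^2=2(s_l,s_l)_\circ=1$.

Thus $s_0,\ldots,s_6$ form an orthonormal basis of a subspace $\cS\subset\cU$ on which the two inner products are proportional. Let $\sfp:\cZ\to\cS$ be the orthogonal projection for the \emph{nodal} inner product. We define the shift $\Sigma$ on $\cS$ by $\Sigma s_l=s_{l+1}$ for $l<6$ and $\Sigma s_6=0$.

\begin{lemma}\label{lem:Shift}
We have $\sfp J=\sqrt2\,\Sigma$ on $\cS$, and $\sfp\sfq\sfp^\dag=[s_0]$.
\end{lemma}
\begin{proof}
The function $Js_l-\sqrt2s_{l+1}$ vanishes at the even integers and has antiperiod $2^{l+2}$. By the first property it is nodally orthogonal to $s_1,\ldots,s_6$, and by the second to $s_0$. Since $\sfp s_7=0$, this proves the first identity. For $\psi\in\cW$ we have $\sfp\psi=2(\psi,s_0)_\circ s_0=\ip{\psi,s_0}s_0$, because $Ds_0=2s_0$. As $s_0\in\cW$, it follows that $\sfp\sfq=[s_0]$, which implies the second identity.
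\end{proof}

On level $j$ of the model we use the post-smoother $T_j\sfp$, where $T_j$ is symmetric on $\cS$ and $0\leq T_j<I$, and its adjoint as the pre-smoother. Since $(T_j\sfp)^m=T_j^m\sfp$, Lemma~\ref{lem:Shift} turns the analog of \eqref{eq:Recursion} into
\begin{equation}\label{eq:Model}
 H_0=0,\qquad H_j=T_j^m\big([s_0]+2\Sigma H_{j-1}^2\Sigma^\dag\big)T_j^m.
\end{equation}

\subsection{Selecting One Number of Smoothing Steps}
For $0<\tau<1$ we introduce the unit vectors
\begin{alignat*}{2}
 e_1&=(s_0+\cdots+s_4)/\sqrt5,&\qquad e_2&=e_1-2s_3/\sqrt5,\\
 e_3&=\sqrt\tau\,e_1+\sqrt{1-\tau}\,s_6,&\qquad e_4&=(s_0+\cdots+s_5)/\sqrt6.
\end{alignat*}

\begin{lemma}\label{lem:One}
There are absolute constants $c_1>0$ and $j_*$ with the following property. For every integer $n\geq1$ there exist symmetric operators $T_j$ on $\cS$, with $0\leq T_j\leq(1-c_1/n)I$ and $\|T_js_0\|^2\leq1/5$, such that the solution $H_j(m)$ of \eqref{eq:Model} satisfies
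\begin{itemize}
\item[(a)] $H_j(m)=x_j(m)[e_4]$ for all $j>j_*$ and $m\geq1$, and $x_j(n)\to\infty$ as $j\to\infty$;
\item[(b)] $\|H_j(m)\|<1/2$ for all $j$ if $m\neq n$.
\end{itemize}
\end{lemma}
\begin{proof}
\emph{Step 1: a scalar recursion.} For $0<\omega\leq1$ and $\varphi\geq0$ we define
\begin{gather*}
 y_3=\omega\big(\tfrac15+8\cdot5^{-7}\omega^6\varphi\big),\qquad
 y_4=\omega\big(\tfrac15+\tfrac8{25}y_3^2\big),\\
 y_j=\omega\big(\tfrac15+\tfrac{32}{25}y_{j-1}^2\big)\quad(j\geq5).
\end{gather*}
These numbers increase with $\omega$ and have positive derivatives in $\varphi$. We will take
\[
 \varphi=\varphi(t)=\xi^4(1+\xi^2)(1-\xi)^2,\qquad\xi=e^{-t},\quad t>0.
\]
The second derivative of $\log\varphi$ with respect to $\xi$ is at most $-4+2-2<0$ on $(0,1)$. Hence $\varphi(t)$ attains its maximum $\varphi_{\max}$ at a unique point, which is nondegenerate. Moreover $\varphi(t)\to0$ as $t\to0$ or $t\to\infty$.

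The map $x\mapsto\frac15+\frac{32}{25}x^2$ has no real fixed point, so $y_j\to\infty$ when $\omega=1$. Let $j_*\geq5$ be the first index for which $y_{j_*}>0.42$ at $(\omega,\varphi)=(1,\varphi_{\max})$. Since $\frac15+\frac{32}{25}(0.42)^2<0.43$, we have
\begin{equation}\label{eq:43}
 y_j<0.43\qquad\text{for }3\leq j\leq j_*,\ 0<\omega\leq1,\ 0\leq\varphi\leq\varphi_{\max}.
\end{equation}

\emph{Step 2: the operators.} We first replace $m$ in \eqref{eq:Model} by a real exponent $t>0$. For $\eta>0$ we take $T_j=e^{-\eta}T_j'$, where
\begin{gather*}
 T_1'=[e_1],\qquad T_2'=e^{-1}[s_1]+e^{-2}[s_2],\qquad T_3'=[e_2],\\
 T_j'=[e_1]\ \ (4\leq j<j_*),\qquad T_{j_*}'=[e_3],\qquad T_j'=[e_4]\ \ (j>j_*).
\end{gather*}
Put $\omega=e^{-2\eta t}$. From $\ip{\Sigma e_2,e_1}=\frac25$, $\ip{\Sigma e_1,e_1}=\frac45$ and $\ip{\Sigma e_1,e_3}=\frac45\sqrt\tau$ we find
\begin{gather*}
 H_1=\tfrac15\omega[e_1],\qquad H_2=\tfrac2{125}\omega^3[\xi s_1+\xi^2s_2],\qquad H_3=y_3[e_2],\\
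 H_j=y_j[e_1]\ \ (4\leq j<j_*),\qquad H_{j_*}=\tau y_{j_*}[e_3].
\end{gather*}
All of these have norm less than $0.43$. Furthermore $\ip{\Sigma e_3,e_4}^2=\frac56\tau$ and $\ip{\Sigma e_4,e_4}=\frac56$. Therefore $H_j=x_j[e_4]$ for $j>j_*$, where
\begin{equation}\label{eq:Quadratic}
 x_j=\omega\big(\tfrac16+\tfrac{25}{18}x_{j-1}^2\big),\qquad
 x_{j_*}:=(6/5)^{1/2}\tau^{3/2}y_{j_*}.
\end{equation}
By \eqref{eq:43} we have $x_{j_*}<0.48$. The fixed points of \eqref{eq:Quadratic} are
\[
 x_\pm(\omega)=\frac9{25\omega}\Big(1\pm\sqrt{1-25\omega^2/27}\Big).
\]
Here $x_-(\omega)<0.27$, the function $x_+$ is decreasing, and $x_+(1)<0.458$. If $x_{j_*}>x_+(\omega)$, then $x_j\to\infty$. Otherwise $x_j\leq\max(x_{j_*},x_-(\omega))<0.48$ for all $j>j_*$. The first alternative holds if and only if
\begin{equation}\label{eq:Escape}
 \Psi_\eta(t)>\tau^{-3/2},\qquad\text{where}\quad
 \Psi_\eta(t)=\frac{(6/5)^{1/2}\,y_{j_*}\big(e^{-2\eta t},\varphi(t)\big)}{x_+(e^{-2\eta t})}.
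\end{equation}
Note that $\Psi_\eta$ does not depend on $\tau$.

\emph{Step 3: the parameters.} By Step 1, the function $\Psi_0$ has a unique maximum point, this point is nondegenerate, and the limits of $\Psi_0$ at $0$ and $\infty$ are smaller than the maximum. The maximum exceeds $1$, because $(6/5)^{1/2}\cdot0.42>0.46$. Moreover $\Psi_\eta\leq\Psi_0$, and $\Psi_\eta\to\Psi_0$ in $C^2$ on compact subsets of $(0,\infty)$ as $\eta\downarrow0$. For small $\eta$, all points where $\Psi_\eta$ is close to its supremum therefore lie in a fixed compact interval on which $\Psi_\eta''<0$.

We fix such an $\eta>0$, small enough that the supremum exceeds $1$. Then $\Psi_\eta$ has a unique maximum point $t_*$, and its supremum outside any neighborhood of $t_*$ is less than $\Psi_\eta(t_*)$. Both $\eta$ and $t_*$ are absolute constants. Given $n$, we can choose $\tau\in(0,1)$ so that
\[
 \max\Big\{1,\ \sup_{m\neq n}\Psi_\eta(mt_*/n)\Big\}<\tau^{-3/2}<\Psi_\eta(t_*).
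\]
Finally we replace $T_j$ by $T_j^{t_*/n}$. Then $m$ steps correspond to $t=mt_*/n$, so \eqref{eq:Escape} holds exactly for $m=n$. The new operators satisfy $T_j\leq e^{-\eta t_*/n}I\leq(1-c_1/n)I$ and $\|T_js_0\|^2\leq1/5$.
\end{proof}

\subsection{Selecting a Finite Set}
Let $F$ be a nonempty finite set of positive integers and $\bar n=\max F$. We take orthogonal direct sums $\cZ^F$, $\cU^F$, $\cW^F$ and $\cS^F$, with one copy for each $n\in F$. The operators $D$, $J$, $\sfp$, $\sfq$, $\Sigma$ and $[s_0]$ act on each copy separately.

Fix a constant $\alpha>1$ such that $\alpha^4\leq25/18$ and $\alpha^4\delta_*<1$. The unit vectors $e$ that are nonnegative combinations of $s_1,\ldots,s_6$ form a connected set, on which $\ip{\Sigma e,e}$ takes the values $0$ and $5/6$. Hence one of them, say $e_5$, satisfies $\sqrt2\ip{\Sigma e_5,e_5}=\alpha^2$. We put
\[
 \hat e=|F|^{-1/2}(e_5,\ldots,e_5)\in\cS^F\qquad\text{and}\qquad\sigma=\alpha^{-1/\bar n}.
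\]

\begin{lemma}\label{lem:Set}
There is a constant $c_2>0$ with the following property. Given $F$ and $\mu_*>0$, there exist an index $j_1$ and symmetric operators $T_j$ on $\cS^F$ such that
\begin{itemize}
\item[(a)] $0\leq T_j\leq(1-c_2/\bar n)I$ and $\|T_j[s_0]\|^2\leq1/5$ for all $j\geq1$;
\item[(b)] $T_j=\sigma[\hat e]$ for $j\geq j_1$;
\item[(c)] if $m\notin F$, the solution of \eqref{eq:Model} satisfies $\|H_j\|<1/2$ for $j\leq j_1$;
\item[(d)] if $m\in F$, then $H_{j_1}=\mu[\hat e]$ with $\mu\geq\mu_*$.
\end{itemize}
\end{lemma}
\begin{proof}
Let $j_1>j_*+1$. For $j<j_1$ we take the direct sum over $n\in F$ of the operators of Lemma~\ref{lem:One}, and for $j\geq j_1$ we use (b) as the definition. Then (a) holds. Let $x_j^{(n)}(m)$ be the numbers in Lemma~\ref{lem:One}(a) for the copy $n$. Since $[s_0]\hat e=0$, we have $H_{j_1}=\mu[\hat e]$ with
\[
 \mu=2\sigma^{2m}\ip{\Sigma e_4,e_5}^2\,\frac1{|F|}\sum_{n\in F}\big(x^{(n)}_{j_1-1}(m)\big)^2,
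\]
and $0<\ip{\Sigma e_4,e_5}\leq1$. This gives (c), and it gives (d) when $j_1$ is large.
\end{proof}

\section{Construction of the Preconditioners}\label{sec:Construction}
In this section $\beta$, $F$ and $m$ are fixed and $k\to\infty$. In particular $\Lambda_k\geq2$. The symbols $O(\cdot)$ and $o(\cdot)$ may depend on the fixed data, and $X_k\simeq X_k'$ means $\|X_k-X_k'\|\to0$. The spaces and operators of Section~\ref{sec:Model} are extended to complex scalars.

\subsection{Embedding the Model}
Fix a simplex $\Delta\in\cT_0$ and let $\ell$ be $h_0$ times one of its barycentric coordinates. On $\Delta$ the mesh $\cT_k$ coincides with an affine image of the Kuhn triangulation of $\mathbb{R}^d$. This triangulation is invariant under the translations of its vertex lattice. The hyperplanes $\ell\in h_k\mathbb{Z}$ contain all of its vertices and cut none of its simplices.

Let $\phi_z\in V_k$ be the nodal basis function of a vertex $z$ interior to $\Delta$. The lattice translates of $\phi_z$ along the hyperplane $\ell=\ell(z)$ add up to a one-dimensional hat function of $\ell$. Hence the integrals of $\phi_z$ over the level sets of $\ell$ equal a fixed multiple of $h_k^{d-1}$ times that hat function. For every Lipschitz function $f$ it follows that
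\begin{equation}\label{eq:Stencil}
 \int_\O\nabla(f\circ\ell)\cdot\nabla\phi_z\,dx
 =c_\Delta h_k^{d-2}\big(2f(\ell(z))-f(\ell(z)-h_k)-f(\ell(z)+h_k)\big),
\end{equation}
where $c_\Delta\approx1$ does not depend on $k$ or $z$. We put $\vartheta=c_\Delta/C_\dag$.

\begin{lemma}\label{lem:Embedding}
For any fixed even $\nu\geq4$ and all large $k$ there are real isometries $\iota_k:\cZ^F\to V_k$ such that $\|\iota_k\psi\|_\LT\to0$ for each $\psi$, and
\begin{equation}\label{eq:Intertwine}
 \iota_{k-1}\simeq\iota_kJ\ \text{ on }\cU^F,\qquad
 \lambda_kA_k\iota_k\simeq\vartheta\,\iota_kD,\qquad
 \hQ_k\iota_k\simeq\iota_k\sfq.
\end{equation}
\end{lemma}
\begin{proof}
Choose real smooth functions $\chi_n$ ($n\in F$) with disjoint compact supports in the interior of $\Delta$ and with $|\nabla\ell|\,\|\chi_n\|_\LT=1$. Let $\iota_k\psi$ be the nodal interpolant of
\[
 u_k=\eps^{-1/2}h_k\sum_{n\in F}\chi_n\,\psi_n(\ell/h_k).
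\]
The second derivatives of $u_k$ are $O(1)$ on each simplex, and so
\begin{equation}\label{eq:Gradient}
 \iota_k\psi=O(h_k),\qquad
 \nabla\iota_k\psi=\eps^{-1/2}\sum_{n\in F}\chi_n\,\psi_n'(\ell/h_k)\nabla\ell+O(h_k)
\end{equation}
in $L_\infty(\O)$. By periodic averaging, $\iota_k^\dag\iota_k\to I$. It is therefore enough to prove the assertions for these maps, and to replace $\iota_k$ by $\iota_k(\iota_k^\dag\iota_k)^{-1/2}$ afterwards. The $L_2$ statement and the first relation in \eqref{eq:Intertwine} follow from \eqref{eq:Gradient}. For the other two it suffices to treat one copy, and we drop the index $n$.

On the support of $\phi_z$, the gradients of $\iota_k\psi$ and $\eps^{-1/2}h_k\chi(z)\psi(\ell/h_k)$ differ by $O(h_k)$. Also $\lambda_k\eps h_k^{-2}\to1/C_\dag$. Hence \eqref{eq:Stencil} gives, uniformly in $z$,
\[
 (\lambda_kA_k\iota_k\psi)(z)=\lambda_kh_k^{-d}\ip{\iota_k\psi,\phi_z}=\vartheta(\iota_kD\psi)(z)+o(h_k).
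\]
The second relation now follows from \eqref{eq:Inverse}.

On $J\cU$ the third relation is a consequence of the first. It remains to show that $v=\hP_k\iota_k\psi$ tends to zero when $\psi\in\cW$. Let $\tilde\phi_z$ be the nodal basis functions of $V_{k-1}$. Since $\psi$ vanishes at the even integers, \eqref{eq:Stencil} on level $k-1$ shows that $\int_\O\psi'(\ell/h_k)\nabla\ell\cdot\nabla\tilde\phi_z\,dx=0$ for $z$ interior to $\Delta$. By \eqref{eq:Gradient} and the smoothness of $\chi$ we obtain $\ip{\iota_k\psi,\tilde\phi_z}=O(h_k^d)$ for all $z$. Therefore
\[
 \|v\|^2=\ip{\iota_k\psi,v}\leq O(h_k^d)\sum_z|v(z)|\leq O(1)\|v\|_\LT.
\]
Finally $\|v\|_\LT\leq\|\iota_k\psi\|_\LT+\|\hQ_k\iota_k\psi\|_\LT\to0$ by Lemma~\ref{lem:Comparison}.
\end{proof}

Let $\Pi_k=I-\iota_k\iota_k^\dag$ be the orthogonal projection onto the complement of the embedded model. The operators $\hR_k$ and $\hQ_k$ are self-adjoint, so \eqref{eq:Intertwine} implies
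\begin{equation}\label{eq:Commute}
 \Pi_k\hR_k\simeq\hR_k\Pi_k\qquad\text{and}\qquad\Pi_k\hQ_k\simeq\hQ_k\Pi_k.
\end{equation}

\subsection{Realizing the Model Smoothers}
\begin{lemma}\label{lem:Realize}
Let $T$ be a real symmetric operator on $\cS^F$ with $0\leq T\leq(1-c_2/\bar n)I$. For all large $k$ there is a real SPD operator $L_k=L_k(T)$, independent of $m$, such that
\begin{equation}\label{eq:LBounds}
 c_3A_k\leq L_k\leq C_4\bar nA_k,\qquad\lambda_{\max}(N_k)\leq C_\dag\Lambda_k,
\end{equation}
where the positive constants $c_3$ and $C_4$ do not depend on $\beta$, $F$ or $T$. Moreover
\begin{equation}\label{eq:Xk}
 R_k^m\simeq X_k,\quad S_k^m\simeq X_k^\dag,\qquad\text{where}\quad
 X_k=\iota_kT^m\sfp\,\iota_k^\dag+\Pi_k\hR_k^m\Pi_k.
\end{equation}
\end{lemma}
\begin{proof}
Let $g=(\vartheta D)^{-1}(I-T\sfp)$. Then $\ip{g\psi,\phi}=\vartheta^{-1}((I-T\sfp)\psi,\phi)_\circ$, and $T\sfp$ is symmetric for the nodal inner product. The two inner products are equivalent with absolute constants. Hence $g$ is self-adjoint, with spectrum in an interval $[c/\bar n,C]$. We define
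\[
 G_k=\Pi_k+\iota_kg\,\iota_k^\dag\qquad\text{and}\qquad L_k=A_kG_k^{-1}.
\]
Since $(L_ku,v)_k=\ip{G_k^{-1}u,v}$, the operator $L_k$ is real and SPD and satisfies the first part of \eqref{eq:LBounds}.

From $|\ip{Y_ku,\iota_k\psi}|\leq\|u\|\|\iota_k\psi\|_\LT$ we get $(G_k-I)Y_k=\iota_k(g-I)\iota_k^\dag Y_k\simeq0$. Lemma~\ref{lem:Comparison}, \eqref{eq:Intertwine} and \eqref{eq:Commute} then yield $S_k\simeq R_k^\dag$ and
\begin{equation}\label{eq:Rk}
 R_k\simeq I-\lambda_kA_kG_k\simeq\iota_kT\sfp\,\iota_k^\dag+\Pi_k\hR_k\Pi_k.
\end{equation}
Together with \eqref{eq:Commute}, this proves \eqref{eq:Xk}.

The last operator in \eqref{eq:Rk} has its spectrum in $[0,1]$. It becomes self-adjoint if we use the nodal inner product on $\iota_k\cZ^F$, which changes the norm by a bounded factor. By the Bauer-Fike theorem, $\lambda_{\max}(\lambda_kN_k)\leq1+o(1)$. We now multiply $L_k$ by $\max\{1,\lambda_{\max}(\lambda_kN_k)\}$, which is at most $2$ for large $k$. This enforces the second part of \eqref{eq:LBounds} and changes $R_k$ and $S_k$ by $o(1)$.
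\end{proof}

For $L_k=L_k(T)$ and an operator $E$ on $V_{k-1}$ we put
\[
 \cE_k(E)=X_k(\hQ_k+E^2\hP_k)X_k^\dag.
\]
By \eqref{eq:Recursion}, \eqref{eq:Xk} and Lemma~\ref{lem:Comparison}, we have
\begin{equation}\label{eq:Ideal}
 \|E_k-\cE_k(E_{k-1})\|\leq o(1)\,(1+\|E_{k-1}\|^2).
\end{equation}
In the next lemma, operators on $\cS^F$ are extended by zero on the orthogonal complement of $\cS^F$ for the energy inner product.

\begin{lemma}\label{lem:Step}
Let $H$ be a fixed symmetric operator on $\cS^F$, and let $B=\Pi_{k-1}B\Pi_{k-1}$ satisfy $\|B\|\leq\delta\leq1$. Then, uniformly in $B$,
\[
 \cE_k(\iota_{k-1}H\iota_{k-1}^\dag+B)\simeq\iota_kH'\iota_k^\dag+B',
\]
where $H'=T^m([s_0]+2\Sigma H^2\Sigma^\dag)T^m$, $B'=\Pi_kB'\Pi_k$ and $\|B'\|\leq\Phi_m(\delta)$.
\end{lemma}
\begin{proof}
Let $E=\iota_{k-1}H\iota_{k-1}^\dag+B$. Since $\cS\subset\cU$, it follows from \eqref{eq:Intertwine} that
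\[
 E^2\hP_k\simeq\iota_kJH^2J^\dag\iota_k^\dag+B^2\hP_k
 \qquad\text{and}\qquad\hP_k\iota_k\simeq\iota_{k-1}J^\dag.
\]
The second relation gives $B\hP_k\iota_k\simeq0$ and $\iota_k^\dag B=(\hP_k\iota_k)^\dag B\simeq0$. Hence
\[
 \hQ_k+E^2\hP_k\simeq\iota_k(\sfq+JH^2J^\dag)\iota_k^\dag+\Pi_k(\hQ_k+B^2\hP_k)\Pi_k.
\]
We multiply by $X_k$ and $X_k^\dag$, and use Lemma~\ref{lem:Shift} for the first term and \eqref{eq:Commute} for the second. This gives the assertion with $B'=\Pi_k\hR_k^m(\hQ_k+B^2\hP_k)\hR_k^m\Pi_k$, whose norm is bounded by Lemma~\ref{lem:BH}.
\end{proof}

\section{Divergence of the $W$-Cycle Algorithm}\label{sec:Divergence}
Lemma~\ref{lem:Step} controls the algorithm only while $E_k$ stays bounded. Since $E_k$ need not be normal, a separate argument is required to show that a large eigenvalue survives on all later levels.

\subsection{Persistence of a Large Eigenvalue}
\begin{lemma}\label{lem:Persistence}
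Given $\alpha>1$ and $C_0\geq1$, there are $\eta_*,\mu_*>0$ with the following property. Let $v_k\in V_k$ be unit vectors, let $\alpha'\geq\alpha$, and suppose that
\[
 E_k=\Gamma_k+U_kE_{k-1}^2\tilde U_k^\dag\qquad(k>k_1),
\]
where $\|\Gamma_k\|\leq C_0$ and both $U=U_k$ and $U=\tilde U_k$ are maps $V_{k-1}\to V_k$ satisfying
\[
 \|U\|\leq C_0,\qquad\|Uv_{k-1}-\alpha'v_k\|\leq\eta_*,\qquad\|(I-[v_k])U\|\leq1+\eta_*.
\]
If $\|E_{k_1}-\mu[v_{k_1}]\|\leq2$ for some $\mu\geq\mu_*$, then $\rho(E_k)\geq2^{2^{k-k_1}}$ for all $k\geq k_1$.
\end{lemma}
\begin{proof}
Fix $r\in(0,1/20]$ with $\alpha-C_0r>1$. Then choose $\eta_*>0$ so small that
\begin{equation}\label{eq:Cone}
 \gamma:=\alpha-\eta_*-C_0(r+\eta_*)\geq1,\qquad\eta_*+(1+\eta_*)(r+\eta_*)\leq\gamma r.
\end{equation}
Let $\zeta_{k_1}=\min\{\eta_*/2,1/(12C_0^2)\}$, $\zeta_{k+1}=6C_0^2\zeta_k^2$ and $\mu_*=2/\zeta_{k_1}$. The numbers $\zeta_k$ decrease, and $6C_0^2\zeta_k\leq2^{-2^{k-k_1}}$. We claim that for every $k\geq k_1$ we can write $E_k=\mu\,u\otimes w+Z$ with $\mu\in\mathbb{C}$ and
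\begin{equation}\label{eq:RankOne}
 \|u-v_k\|\leq r,\qquad\|w-v_k\|\leq r,\qquad\max(1,\|Z\|)\leq\zeta_k|\mu|.
\end{equation}
This is true for $k=k_1$. Suppose it is true for $k$, and let $\theta=\ip{u,w}$, so that $|\theta|\geq0.89$. Completing the square, we find $E_k^2=\mu^2\theta\,u'\otimes w'+Z'$, where
\[
 u'=u+\frac{Zu}{\mu\theta},\qquad w'=w+\frac{Z^\dag w}{\overline{\mu\theta}},\qquad
 Z'=Z^2-\frac{Zu\otimes Z^\dag w}{\theta}.
\]
Here $\|Z'\|\leq3\|Z\|^2$, and $u'$ and $w'$ lie within $r+2\zeta_k\leq r+\eta_*$ of $v_k$.

By \eqref{eq:Cone}, the coefficient of $U_{k+1}u'$ along $v_{k+1}$ has modulus at least $\gamma$, and the orthogonal component has norm at most $\gamma r$. The same holds for $\tilde U_{k+1}w'$. After division by these coefficients, both vectors lie within $r$ of $v_{k+1}$. The new scalar factor has modulus at least $0.89|\mu|^2$. The new remainder has norm at most $C_0+3C_0^2\|Z\|^2$, and this number lies between $1$ and $4C_0^2\zeta_k^2|\mu|^2$. Thus \eqref{eq:RankOne} holds for $k+1$.

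By \eqref{eq:RankOne}, the operator $E_k/\mu$ lies within $2r+r^2+\zeta_k<1/4$ of the orthogonal projection $[v_k]$. Along the segment joining these two operators, the spectrum stays in the discs of radius $1/4$ about $0$ and $1$. Hence $E_k/\mu$ has an eigenvalue in the second disc, and $\rho(E_k)\geq\frac34|\mu|\geq3/(4\zeta_k)\geq2^{2^{k-k_1}}$.
\end{proof}

\subsection{The Main Result}
Recall from \eqref{eq:deltam} that $\delta_m=1/2$ for $m\geq m_0$ and $\delta_m=\delta_*<1$ for $m<m_0$.

\begin{theorem}\label{thm:Main}
In the setting of Section~\ref{sec:Algorithm} there is a constant $c_*>0$ with the following property. Let $\kappa\geq1$ and $\beta>0$, and let $F$ be any set of integers in $[1,c_*\kappa]$. Then there exist a $\kappa$-admissible family with $c_*A_k\leq L_k\leq\kappa A_k$ and a level $k_1$, both independent of $m$, such that the following statements hold for all $m\geq m_0$.
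\begin{itemize}
\item[(i)] If $m\notin F$, then $\|E_k\|\leq\delta_m$ for all $k$.
\item[(ii)] If $m\in F$, then $\rho(E_k)\geq2^{2^{k-k_1}}$ for all $k\geq k_1$.
\item[(iii)] $\|R_k^mQ_kS_k^m\|\leq1/4$ for all $k\geq1$.
\end{itemize}
If $1+\beta^{1/2}h_0^{-2}\geq\Lambda_*$, then {\rm(i)} and {\rm(ii)} hold for all $m\geq1$.
\end{theorem}
\begin{proof}
Let $c_*=\min\{1,c_3,1/C_4\}$. If $F$ is empty, we take $L_k=A_k$ and use Theorem~\ref{thm:Upper} and Lemma~\ref{lem:Exact}. Otherwise let $\eta_*$ and $\mu_*$ be given by Lemma~\ref{lem:Persistence} for $C_0=1+\|\sfp\|^2$. Let $j_1$ and $T_j$ be given by Lemma~\ref{lem:Set}, and put $T_0=0$. For a large level $k_0$ we define
\[
 L_k=A_k\quad(k<k_0),\qquad L_k=L_k(T_{k-k_0})\quad(k\geq k_0),\qquad k_1=k_0+j_1.
\]
By \eqref{eq:LBounds}, this family is $\kappa$-admissible and $L_k\geq c_*A_k$.

If $m\geq4C_\sharp\kappa$, then $m\notin F$, and (i) and (iii) follow from Theorem~\ref{thm:Upper}. Only finitely many $m$ remain. It is therefore enough to fix one $m$ satisfying \eqref{eq:Range} and to prove the assertions for all sufficiently large $k_0$. We write $\delta=\delta_m$. There are only finitely many distinct $T_j$, so the errors in Section~\ref{sec:Construction} tend to zero as $k_0\to\infty$, uniformly for $k\geq k_0$. Below, $o(1)$ has this meaning.

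\smallskip
\emph{The levels $k\leq k_1$.} For $k<k_0$ we have $\|E_k\|\leq\delta$ by Lemma~\ref{lem:Exact}. We claim that for $k=k_0+j$ and $0\leq j\leq j_1$,
\begin{equation}\label{eq:Tracking}
 E_k=\iota_kH_j\iota_k^\dag+B_k+o(1),\qquad B_k=\Pi_kB_k\Pi_k,\qquad\|B_k\|\leq\Phi_m(\delta),
\end{equation}
where $H_j$ solves \eqref{eq:Model}. For $j=0$ this follows from $T_0=0$, \eqref{eq:Commute}, \eqref{eq:Ideal} and Lemma~\ref{lem:BH}. Since $\Phi_m(\delta)<\delta$, the other cases follow by $j_1$ applications of \eqref{eq:Ideal} and Lemma~\ref{lem:Step}.

If $m\notin F$, then $\max\{\|H_j\|,\Phi_m(\delta)\}<\delta$ by Lemma~\ref{lem:Set}(c). Hence $\|E_k\|\leq\delta$ for all $k\leq k_1$ when $k_0$ is large.

\smallskip
\emph{Proof of {\rm(i)}.} Put $v_k=\iota_k\hat e$. Let $k>k_1$, and assume that the bound holds on all lower levels. The range of $X_{k-1}$ lies in that of the orthogonal projection $\Theta=[v_{k-1}]+\Pi_{k-1}$. By \eqref{eq:Ideal} on level $k-1$ we therefore have $E_{k-1}=\Theta E_{k-1}\Theta+o(1)$. Now \eqref{eq:Ideal} and \eqref{eq:Majorant} give
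\[
 \|E_k\|\leq\|\cE_k(\delta\Theta)\|+o(1).
\]
We apply Lemma~\ref{lem:Step} with $H=\delta[\hat e]$ and $B=\delta\Pi_{k-1}$. Then $H'=\sigma^{2m}\alpha^4\delta^2[\hat e]$, and so
\[
 \|E_k\|\leq\max\{\alpha^4\delta^2,\Phi_m(\delta)\}+o(1).
\]
The maximum is less than $\delta$, because $\alpha^4\delta_*<1$. As the error is uniform in $k$, the induction closes for large $k_0$.

\smallskip
\emph{Proof of {\rm(ii)}.} For $k>k_1$, the recursion \eqref{eq:Recursion} has the form required in Lemma~\ref{lem:Persistence}, with
\[
 \Gamma_k=R_k^mQ_kS_k^m,\qquad U_k=R_k^m|_{V_{k-1}},\qquad\tilde U_k=(P_kS_k^m)^\dag.
\]
Up to $o(1)$, the operator $\Gamma_k$ equals $X_k\hQ_kX_k^\dag$, and both $U_k$ and $\tilde U_k$ equal $X_k|_{V_{k-1}}$. We have $\|X_k\|\leq\|\sfp\|$, and $(I-[v_k])X_k=\Pi_k\hR_k^m\Pi_k$ has norm at most $1$. By \eqref{eq:Intertwine} and Lemma~\ref{lem:Shift},
\[
 X_kv_{k-1}=\sigma^m\iota_k[\hat e]\sfp J\hat e+o(1)=\sigma^m\alpha^2v_k+o(1),
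\]
and $\sigma^m\alpha^2\geq\alpha$ because $m\leq\bar n$. Finally, \eqref{eq:Tracking} and Lemma~\ref{lem:Set}(d) give $\|E_{k_1}-\mu[v_{k_1}]\|\leq1+o(1)$ with $\mu\geq\mu_*$. Thus Lemma~\ref{lem:Persistence} applies for large $k_0$.

\smallskip
\emph{Proof of {\rm(iii)}.} For $k<k_0$ we use Theorem~\ref{thm:Upper} with $\kappa=1$. For $k\geq k_0$, Lemma~\ref{lem:Step} with $H=0$ and $B=0$ and Lemma~\ref{lem:Set}(a) bound the norm by $\max\{1/5,C_3/m\}+o(1)$. Since $m\geq5C_3$, this is at most $1/4$ for large $k_0$.
\end{proof}

\begin{corollary}\label{cor:Cofinite}
Fix $\beta$ with $1+\beta^{1/2}h_0^{-2}\geq\Lambda_*$. A set of positive integers equals $\{m:\sup_k\|E_k\|<1\}$ for some family that is admissible for some $\kappa$ and uniformly spectrally equivalent to $(A_k)$ if and only if its complement is finite.
\end{corollary}
\begin{proof}
The complement is finite by Theorem~\ref{thm:Upper}. Conversely, Theorem~\ref{thm:Main} applies to any finite set $F$ when $\kappa$ is large enough.
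\end{proof}

\begin{remark}
The spectral bounds in Theorem~\ref{thm:Main} are independent of $k$ and $\beta$, so the examples satisfy the hypotheses of \cite{BLS}. Both smoothers are convergent iterations. Up to a scalar factor, $L_k^{-1}$ differs from the exact solve $A_k^{-1}$ by an operator of rank at most $255|F|$.
\end{remark}

\begin{remark}
Let $m_*(\kappa)$ be the least integer such that $\sup_k\|E_k\|<1$ for all $m\geq m_*(\kappa)$, all $\beta$ and all $\kappa$-admissible families. Theorems~\ref{thm:Upper} and \ref{thm:Main} show that $m_*(\kappa)\approx\kappa$. The same is true if we keep only the families with $L_k\geq c_*A_k$.
\end{remark}

The embedding also shows that the rate in Theorem~\ref{thm:Upper} cannot be improved.

\begin{example}\label{ex:Rate}
Let $m\geq C_\sharp\kappa$, and choose an even $\nu\geq4$ such that $s=\sin(\pi/(2\nu))$ satisfies $s^2\approx\kappa/m$. Let $\psi\in\cZ$ be the interpolant of $\sin(\pi x/\nu)$, scaled to have norm $1$. A direct computation gives $D\psi=4s^2\psi$ and $\|\sfq\psi\|^2=s^2$.

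We use Lemma~\ref{lem:Embedding} with one copy of $\cZ$. For large $k$ put $v_k=\iota_k\psi$ and $L_k=A_k(I+(\kappa-1)[v_k])$, and let $L_k=A_k$ on the other levels. Then $A_k\leq L_k\leq\kappa A_k$. By Lemmas~\ref{lem:Comparison} and \ref{lem:Embedding}, both $S_kv_k$ and $R_k^\dag v_k$ equal $(1-4\vartheta s^2/\kappa)v_k+o(1)$. Hence \eqref{eq:Recursion} and Theorem~\ref{thm:Upper} give
\[
 |\ip{E_kv_k,v_k}|\geq(1-4\vartheta s^2/\kappa)^{2m}\big(s^2-(C_\sharp\kappa/m)^2\big)-o(1).
\]
It follows that $\liminf_{k\to\infty}\|E_k\|\gtrsim\kappa/m$ whenever $m/\kappa$ exceeds a suitable constant.
\end{example}

\section{Concluding Remarks}\label{sec:Conclusions}
On uniformly refined meshes of a convex polytope, and over the class of $\kappa$-admissible preconditioners, the $W$-cycle of \cite{BLS} needs a number of smoothing steps of exact order $\kappa$. When $m/\kappa$ is large, its worst contraction number is of exact order $\kappa/m$. For $m_0\leq m\leq c_*\kappa$, convergence with $m$ steps follows neither from a two-grid contraction number of $1/4$ nor from convergence with every other number of steps above $m_0$.

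The preconditioners in Theorem~\ref{thm:Main} are built for the purpose, and the constant $c_*$ produced by the proof is very small. The theorem does not say that the algorithm fails with the accurate inner multigrid solves used in the experiments of \cite{BLS}. It shows that a proof of the convergence observed there with one smoothing step must use either the size of the equivalence constants or further structure of the inner solver.

\end{document}
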